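# Nearly Matching Inequalities for the Minimax $L_1$ Deviation in Convex and Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of independent observations needed to estimate a distribution from a given model to $L_1$ accuracy $\epsilon$, with failure probability $\delta\le1/100$. A classical argument gives a lower bound: the largest ratio of log-cardinality to Rényi capacity among the separated finite subsets of the model. We prove that this bound is attainable for every convex, totally bounded model, up to factors in the accuracy and the sample size that are polylogarithmic in $1/\epsilon$ and in the metric entropy. We also treat totally bounded models that need not be convex, when the estimator must tolerate misspecification. There the corresponding bound is attainable up to a factor $\log\log(1/\epsilon)$ and an arbitrarily small power of the metric entropy, with a constant-factor increase in the error that depends on the power. Examples show that neither a logarithmic loss in the first result nor a power loss in the second can be avoided. The estimators come from a minimax theorem and are not claimed to be computationally efficient.

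**Key words:** $L_1$ distance, sample complexity, Fano's inequality, Pinsker's inequality, Rényi capacity, mixture models, agnostic learning.

## 1 Preliminaries

All distributions are densities with respect to a fixed $\sigma$-finite measure $\mu$ on a standard Borel space $\mathcal A$. A finite alphabet with counting measure is the basic example. Distances and closed balls refer to $\|P-Q\|_1=\int|P-Q|\,d\mu$. Logarithms are natural, and $c$ denotes a sufficiently large absolute constant that may change between occurrences.

We write $D=D_1$ for the Kullback–Leibler divergence and put $h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2d\mu$. Recall that $\|P-Q\|_1^2/4\le h^2(P,Q)\le D(P\|Q)$. For $0<\alpha<1$, the Rényi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}d\mu$ satisfies ([2], Theorem 30)

$$D_\alpha(P\|Q)=\inf_V\Big[D(V\|Q)+\frac{\alpha}{1-\alpha}D(V\|P)\Big].\tag{1}$$

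The capacity of order $\alpha$ of a finite set $S$ of distributions is

$$C_\alpha(S)=\inf_Q\max_{P\in S}D_\alpha(P\|Q).$$

In particular, $C_1(S)$ is the Shannon capacity of the channel whose rows are the members of $S$.

The confidence level is specified by a number $\ell\ge0$, and we always put

$$\delta=\min(e^{-\ell},1/100).$$

A *model* is a nonempty set $\mathcal P$ of distributions. Let $m_{\mathcal P}(\epsilon,\delta)$ be the least $m$ for which some estimator $\hat P$, given $m$ independent observations from $P$, satisfies $\Pr(\|\hat P-P\|_1>\epsilon)\le\delta$ for every $P\in\mathcal P$.

A finite set is *$\epsilon$-separated* if it has at least two members and all its pairwise distances exceed $\epsilon$. Define

$$F_{\mathcal P}(\epsilon,\ell)=\sup_{S\subseteq\mathcal P\ \epsilon\text{-separated}}\ \frac{\log|S|}{C_{\alpha(S)}(S)},\qquad \alpha(S)=\frac{\log|S|}{\log|S|+\ell},\tag{2}$$

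where an empty supremum is zero. This quantity involves only the distributions of a single observation. It is non-increasing in $\epsilon$ and, by (1), non-decreasing in $\ell$. Since $C_\alpha(S)\le C_1(S)\le\log|S|$, it is either zero or at least one.

For misspecified models, put $d(P,\mathcal P)=\inf_{Q\in\mathcal P}\|P-Q\|_1$ and $\mathcal P^\eta=\{P:d(P,\mathcal P)\le\eta\}$. Let $m^\kappa_{\mathcal P}(\epsilon,\delta)$ be the least sample size for which some estimator satisfies

$$\Pr\big(\|\hat P-P\|_1>\kappa\max(d(P,\mathcal P),\epsilon)\big)\le\delta$$

for *every* distribution $P$. The counterpart of (2) is

$$F^K_{\mathcal P}(\epsilon,\ell)=\sup_{\eta\ge\epsilon}F_{\mathcal P^\eta}(K\eta,\ell).$$

Finally, the metric entropy $H(\epsilon)$ is the logarithm of the least number of balls of radius $\epsilon$, centered at distributions, that cover $\mathcal P$. The model is totally bounded if $H(\epsilon)<\infty$ for all $\epsilon>0$. We set

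$$L(\epsilon)=\log\big(3+H(\epsilon)+1/\epsilon\big).$$

## 2 Results

Weissman, Ordentlich, Seroussi, Verdú and Weinberger [1] proved that the empirical distribution of $m$ observations on $a$ letters satisfies

$$\Pr(\|\hat P-P\|_1\ge\epsilon)\le(2^a-2)\,e^{-m\varphi(\pi_P)\epsilon^2/4},\tag{3}$$

where $\varphi(\pi_P)\ge2$ depends on $P$. Thus order $(a+\log(1/\delta))/\epsilon^2$ observations suffice when nothing is known about $P$. Our first theorem identifies what replaces this expression when $P$ belongs to a convex model and the estimator may be chosen freely.

**Theorem 2.1** *Let $\mathcal P$ be convex and totally bounded. For all $\epsilon>0$ and $\ell\ge0$, with $L=L(\epsilon)$,*

$$m_{\mathcal P}(\epsilon/2,\delta)\ \ge\ \tfrac1{15}F_{\mathcal P}(\epsilon,\ell),\tag{4}$$

$$m_{\mathcal P}(cL^2\epsilon,\delta)\ \le\ cL^3F_{\mathcal P}(\epsilon,\ell).\tag{5}$$

*Consequently, if $\mathcal P$ has more than one member and $m\ge1$, the minimax deviation $r_m=\inf\{\epsilon:m_{\mathcal P}(\epsilon,\delta)\le m\}$ and the number $\epsilon_m=\inf\{\epsilon:F_{\mathcal P}(\epsilon,\ell)\le m\}$ satisfy*

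$$\epsilon_m/30\ \le\ r_m\ \le\ cL(\epsilon_m)^5\,\epsilon_m.\tag{6}$$

*If a convex model is not totally bounded, then $m_{\mathcal P}(\epsilon,\delta)=\infty$ for all sufficiently small $\epsilon$.*

On a finite alphabet this gives an inequality of the same shape as (3), with a prefactor that does not depend on $m$.

**Corollary 2.2** *Let $\mathcal P$ be a convex model on $a$ letters whose diameter exceeds $\epsilon\in(0,1]$. Put $\lambda=\log(2a/\epsilon)$ and*

$$\omega=\inf\{h^2(P,P'):P,P'\in\mathcal P,\ \|P-P'\|_1>\epsilon\}\ \ge\ \epsilon^2/4.$$

*For every $m$ there is an estimator such that, for all $P\in\mathcal P$,*

$$\Pr(\|\hat P-P\|_1>c\lambda^2\epsilon)\le e^{c\lambda\omega F_{\mathcal P}(\epsilon,0)}\;e^{-m\omega/(c\lambda^3)}.\tag{7}$$

Convexity can be dropped if the estimator has to tolerate misspecification.

**Theorem 2.3** *Let $\mathcal P$ be any totally bounded model. Let $\epsilon\in(0,1]$, $\ell\ge0$ and $K\ge1$. For every integer $J\ge1$, with $\kappa=324(5K)^J$,*

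$$m^{K/2}_{\mathcal P}(\epsilon,\delta)\ \ge\ \tfrac1{15}F^K_{\mathcal P}(\epsilon,\ell),\tag{8}$$

$$m^{\kappa}_{\mathcal P}(\epsilon,\delta)\ \le\ cJ^2\,(1+H(\epsilon))^{1/J}\,\log\log(16/\epsilon)\;F^K_{\mathcal P}(\epsilon,\ell).\tag{9}$$

*In particular, if $H(\epsilon)$ grows at most polynomially in $1/\epsilon$, then for fixed $\ell$,*

$$\inf_{\kappa\ge1}\limsup_{\epsilon\to0}\frac{\log(1+m^\kappa_{\mathcal P}(\epsilon,\delta))}{\log(1/\epsilon)}=\inf_{K\ge1}\limsup_{\epsilon\to0}\frac{\log(1+F^K_{\mathcal P}(\epsilon,\ell))}{\log(1/\epsilon)}.\tag{10}$$

The last theorem limits how far these statements can be improved.

**Theorem 2.4** *Let $\ell=0$. The following models exist on finite alphabets.*

*(a) For each $\epsilon\in(0,1]$ and all large $T$, a finite model with $\log|\mathcal P|\le T^4$, $F_{\mathcal P}(\epsilon,0)\le c/\epsilon^3$ and $m_{\mathcal P}(1/4,\delta)>T$.*

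*(b) For each $J\ge5$ and all large $T$, with $\epsilon=2^{-J}$ and $\kappa=2^{J-2}$, a finite model with $\log|\mathcal P|\le T^{J+1}$, $F^{34}_{\mathcal P}(\epsilon,0)\le c/\epsilon^3$ and $m^\kappa_{\mathcal P}(\epsilon,\delta)>T$.*

*(c) For each $m=16^J$, $J\ge1$, a convex model on at most $3\sqrt m$ letters with $r_m\ge\epsilon_m(\log m)/c$ and $L(\epsilon_m)\le c\log m$.*

Section 3 compares these results with earlier work, and Section 4 contains the proofs.

## 3 Discussion

The lower bounds (4) and (8) use standard arguments. For $\ell=0$ they are Fano's method, and for $\ell>0$ they add the change of measure behind the sphere-packing bound of channel coding [3]. The new results are the upper bounds. They show that this one method finds the minimax $L_1$ deviation of every totally bounded convex model, at every confidence level of at least $99\%$, within the factor in (6). For a model with polynomial entropy, that factor is $O(\log^5m)$.

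Convex models include all mixture models with an unrestricted mixing distribution, and hence the sets of output distributions of channels. They also include models defined by monotonicity, by bounds on smoothness norms, or by moment constraints. No bound on densities or likelihood ratios is assumed.

The general upper bound for $L_1$ estimation is due to Yatracos [4] (see also [5]): order $(H(\epsilon)+\log(1/\delta))/\epsilon^2$ observations give accuracy $O(\epsilon)$. However, $L_1$ geometry alone cannot determine the sample size. The Bernoulli models with parameter in $[0,10\epsilon]$ and in $[1/2,1/2+10\epsilon]$ are isometric, yet they require order $1/\epsilon$ and $1/\epsilon^2$ observations.

The theories of Le Cam [6], Birgé [7], and Yang and Barron [8] give matching bounds, under regularity conditions, when the loss is comparable to the Hellinger distance or the divergence. Shrotriya and Neykov [9] obtain exact $L_2$ rates for convex classes of uniformly bounded densities. In general the $L_1$ distance is not comparable to these distances. Accordingly, (2) measures separation in $L_1$ and distinguishability by divergence. Sharp $L_1$ results for particular discrete models appear in [10] and [11].

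The closest precedent concerns a *single linear functional* on a convex model. For that problem the two-point lower bound is attainable, as shown by Donoho and Liu [12], Juditsky and Nemirovski [13], and Polyanskiy and Wu [14]. Theorem 2.1 is an analogue for estimating the whole distribution, where two points no longer suffice. For general decision problems over convex models, the bounds of [15] match up to a polynomial gap.

Diakonikolas [16] asked for a measure of complexity that characterizes the sample size of $L_1$ learning. Lechner and Ben-David [17] ruled out a characterization by a scale-free dimension. Theorems 2.1 and 2.3 give scale-dependent answers, with the stated losses, for convex models and for agnostic learning with a constant approximation factor.

Theorem 2.4(a) shows that (5) fails without convexity. For fixed $K$, the entropy loss in (9) is $H^{O(1/\log\kappa)}$, and part (b) shows that the order of this exponent is correct. Part (c) shows that the best power of $L$ in (6) lies between 1 and 5. We do not determine it.

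The proof starts with a helper who knows $P$ and sends its index in an $\epsilon$-cover. At some time in each block of observations, the next observation carries little information about this message. The posterior means associated with most messages then form a set of small capacity. By (2), they fall into few clusters, and the message can be replaced by the shorter name of its cluster. Repeating this step removes the helper. A direct analysis multiplies the error by a constant in each round, which gives Theorem 2.3. For convex models we use a potential that grows only additively, and a local form of Pinsker's inequality converts it back to $L_1$ distance.

Several ingredients are borrowed. The chain rule is used in a related way in [8] and, together with minimax duality, in [18]. Obtaining a tail bound by conditioning on the bad event goes back to Marton [19]. Adaptation to the amount of misspecification uses Lepski's method [20].

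## 4 Proofs of main theorems

A *tilted experiment* of length $n$ on a model $\mathcal B$ consists of a random distribution $P$, taking finitely many values in $\mathcal B$, and observations $X^n$ whose conditional distribution $W_P$ satisfies $D(W_P\|P^n)\le\ell$. The observations need not be independent given $P$. An estimator for such an experiment may depend on the joint law of $(P,X^n)$.

A *message at time $s$* is a function of $(P,X^s)$ with non-negative integer values. The value $0$ will mean that the helper has given up. Statements about conditional distributions hold almost surely.

We need five propositions, whose proofs are in Appendix A. The second is the main step.

**Proposition 4.1** *Inequality (4) holds for every model.*

**Proposition 4.2** *Let $N\ge2$ and $b,n\ge1$ be integers. In a tilted experiment of length at least $s+n$, let $U<N^b$ be a message at time $s$. Let $\mathcal C$ be a model with $F_{\mathcal C}(\gamma,\ell)\le F$, where $0<F<\infty$. Suppose that $E[P\mid U,X^t]\in\mathcal C$ on $\{U\ne0\}$ for all $s\le t<s+n$.*

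*Then there are a time $t$ in this range, a message $U'<N$ that is a function of $(U,X^t)$, and a distribution $Z$ that is a function of $(U',X^t)$, such that*

1. *$U'=0$ on $\{U=0\}$, and $\Pr(U\ne0,\,U'=0)\le2bF/n$;*
2. *$\|E[P\mid U,X^t]-Z\|_1\le\gamma$ on $\{U'\ne0\}$.*

**Proposition 4.3** *Let $\mathcal B$ be covered by finitely many balls of radius $\rho$. Suppose that in every tilted experiment of length $n$ on $\mathcal B$, some estimator is within $\rho$ of $P$ with probability at least $199/200$. Then, for each integer $k\ge1$, there is an estimator with finitely many values that uses at most $cn\log(2k)$ independent observations and satisfies $\Pr(\|\hat P-P\|_1>27\rho)\le\delta/k$ for all $P\in\mathcal B$.*

In the next two propositions, $\tau(P)=\|(P-M\bar P)_+\|_1$.

**Proposition 4.4** *Let $\mathcal P$ be convex.*

*(a) Suppose $H(\epsilon)<\infty$, and let $M=(\lfloor2H(\epsilon)/\epsilon^2\rfloor+1)/\epsilon$. If $P$ takes finitely many values in $\mathcal P$ and $\bar P=EP$, then $E\tau(P)\le3\epsilon$.*

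*(b) If $m_{\mathcal P}(\epsilon,1/100)<\infty$ for all $\epsilon>0$, then $\mathcal P$ is totally bounded.*

**Proposition 4.5** *Fix a distribution $\bar P$ and numbers $M\ge1$ and $\Delta>0$. Define the convex function $f$ on $[0,\infty)$ by $f(1)=f'(1)=0$ and $f''(u)=1(u<M)/(\Delta+|u-1|)$. For $P,P'\ll\bar P$, put*

$$\Psi(P)=\int\bar P f(P/\bar P)\,d\mu,\qquad D_\Psi(P,P')=\Psi(P)-\Psi(P')-\int f'(P'/\bar P)(P-P')\,d\mu.$$

*Then $\Psi$ is convex and is Lipschitz in $L_1$ with constant $\log(1+M/\Delta)$. If $P$ and $P'$ are within $\Delta$ of $\bar P$, then*

$$\|P-P'\|_1\le\sqrt{6\Delta\,D_\Psi(P,P')}+\tau(P)+\tau(P').\tag{11}$$

Both upper bounds use the following construction. Let $F\ge1$, and choose positive integers $b,J$ with $2^{b^J}>e^{H(\epsilon)}$. Put

$$N_j=2^{b^{J-j}},\qquad n=\lceil800bJF\rceil,$$

and consider a tilted experiment of length $Jn$. Let $t_0=0$. Let $Z_0$ be the center nearest to $P$ in a smallest $\epsilon$-cover of $\mathcal P$, and let $U_0\in\{1,\dots,N_0-1\}$ be its index.

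For $j=0,\dots,J-1$, apply Proposition 4.2 to $U_j$ with $s=t_j$ and $N=N_{j+1}$, and call the results $t_{j+1},U_{j+1},Z_{j+1}$. The choices of $\mathcal C$ and $\gamma$ are specified in each proof. Since $N_J=2$,

$$U_J\in\{0,1\},\qquad\Pr(U_J=0)\le1/400.\tag{12}$$

**Proof of Theorem 2.1:** Inequality (4) is Proposition 4.1, and the last assertion follows from Proposition 4.4(b).

For (5), put $F=F_{\mathcal P}(\epsilon,\ell)$. If $F=0$, the model has diameter at most $\epsilon$ and no observations are needed. The cases $F=\infty$ and $\epsilon>1$ are also trivial, so assume $1\le F<\infty$ and $\epsilon\le1$.

We first treat a convex submodel $\mathcal B\subseteq\mathcal P$ of diameter at most $\Delta$, where $\Delta\ge\epsilon$. Take $b=2$ and the least admissible $J$, so that $J\le cL$. In a tilted experiment on $\mathcal B$, all conditional means of $P$ lie in $\mathcal B$. The construction therefore applies with $\mathcal C=\mathcal P$ and $\gamma=\epsilon$. Write

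$$A_j=E[P\mid U_j,X^{t_j}],\qquad B_j=E[P\mid U_j,X^{t_{j+1}}].$$

Since $U_{j+1}$ is a function of $(U_j,X^{t_{j+1}})$, we have $A_{j+1}=E[B_j\mid U_{j+1},X^{t_{j+1}}]$. On $\{U_{j+1}\ne0\}$, the distribution $B_j$ lies in the ball of radius $\epsilon$ about $Z_{j+1}$, and so does its conditional mean. Hence

$$\|A_{j+1}-B_j\|_1\le2\epsilon\quad\text{on }\{U_{j+1}\ne0\}.\tag{13}$$

For the same reason, $\|A_0-P\|_1\le2\epsilon$.

Define $\Psi$ using $\bar P=EP$ and the $M$ of Proposition 4.4(a). Its Lipschitz constant is at most $\Lambda=\log(1+M/\epsilon)\le cL$. Consider the Jensen gaps

$$g_j=E\big[1(U_j\ne0)\,(\Psi(P)-\Psi(A_j))\big].$$

We have $g_0\le2\Lambda\epsilon$, and

$$\begin{aligned}
g_{j+1}&\le E\big[1(U_{j+1}\ne0)\,(\Psi(P)-\Psi(B_j))\big]+2\Lambda\epsilon&&(14)\\
&\le E\big[1(U_j\ne0)\,(\Psi(P)-\Psi(B_j))\big]+2\Lambda\epsilon&&(15)\\
&\le g_j+2\Lambda\epsilon.&&(16)
\end{aligned}$$

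Here (14) uses (13). For (15), both indicators are functions of $(U_j,X^{t_{j+1}})$, and the conditional mean of $\Psi(P)-\Psi(B_j)$ given these variables is non-negative. Inequality (16) is Jensen's inequality for $A_j=E[B_j\mid U_j,X^{t_j}]$. It follows that

$$g_J\le2(J+1)\Lambda\epsilon\le cL^2\epsilon.$$

Let $\hat P=E[P\mid U_J=1,X^{t_J}]$, defined arbitrarily where $\Pr(U_J=1\mid X^{t_J})=0$. This is a function of the observations alone, and it equals $A_J$ on $\{U_J=1\}$.

The linear term in $D_\Psi(P,A_J)$ has conditional mean zero given $(U_J,X^{t_J})$, so $E[1(U_J=1)D_\Psi(P,A_J)]=g_J$. By convexity and Proposition 4.4(a), $E\tau(A_J)\le E\tau(P)\le3\epsilon$. Thus (11) gives

$$E\big[1(U_J=1)\|\hat P-P\|_1\big]\le\sqrt{6\Delta g_J}+6\epsilon\le cL\sqrt{\Delta\epsilon}.$$

By Markov's inequality and (12), the hypothesis of Proposition 4.3 holds with $\rho=cL\sqrt{\Delta\epsilon}$. So there is a number $G=cL^2\epsilon$ with the following property. For every such $\mathcal B$ and every $k$, an estimator with finitely many values achieves accuracy $\frac12\sqrt{G\Delta}$ on $\mathcal B$, with failure probability $\delta/k$, from at most $cL^2F\log(2k)$ observations.

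We now iterate this statement. If $G\ge2$, then (5) is trivial. Otherwise put

$$\Delta_i=G(2/G)^{2^{-i}},\qquad k=\lceil\log_2\log_2(4/\epsilon)\rceil.$$

Then $\Delta_0=2$, $\Delta_{i+1}=\sqrt{G\Delta_i}\ge\epsilon$, and $\Delta_k\le2G$. Start with $\mathcal B_0=\mathcal P$. For $i=0,\dots,k-1$, run the estimator for $\mathcal B_i$ on fresh observations, and let $\mathcal B_{i+1}$ be the intersection of $\mathcal P$ with the ball of radius $\Delta_{i+1}/2$ about its output. If that intersection is empty, stop with an arbitrary output.

With probability at least $1-\delta$, every $\mathcal B_i$ contains $P$, and the last output is within $G$ of $P$. The total sample size is at most $cL^2Fk\log(2k)\le cL^3F$. This proves (5).

For (6), fix $P_0\in\mathcal P$ and $0<u\le1$. The map $P\mapsto(1-u)P_0+uP$ preserves $\mathcal P$ and multiplies distances by $u$. Applying it also to $Q$ and $V$ in (1), and using joint convexity of $D$, shows that it multiplies capacities by at most $u$. Therefore

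$$F_{\mathcal P}(u\epsilon,\ell)\ge F_{\mathcal P}(\epsilon,\ell)/u.\tag{17}$$

In particular, $\epsilon_m\ge\operatorname{diam}(\mathcal P)/m>0$. If $\epsilon<\epsilon_m$, then $F_{\mathcal P}(\epsilon/15,\ell)>15m$, and (4) gives $r_m\ge\epsilon/30$. In the other direction, let $\theta=cL(\epsilon_m)^3$, with the constant of (5). Then (17) gives $F_{\mathcal P}(2\theta\epsilon_m,\ell)\le m/\theta$. Since $L(\cdot)$ is non-increasing, (5) yields $r_m\le cL(\epsilon_m)^5\epsilon_m$. □

**Proof of Corollary 2.2:** A volume bound gives $H(\epsilon)\le a\log(1+2/\epsilon)$, so $L(\epsilon)\le c\lambda$. Let $S\subseteq\mathcal P$ be $\epsilon$-separated, and put $R=\log|S|$ and $s=\max_{P,P'\in S}h^2(P,P')\ge\omega$. For every $V$ we have $h^2(P,Q)\le2D(V\|P)+2D(V\|Q)$. Together with (1) and the triangle inequality for $h$, this gives

$$s\le8(1+\ell/R)\,C_{\alpha(S)}(S).$$

Next let $Q$ be the mixture of one member of $S$, with weight $1-s/4$, and the uniform distribution, with weight $s/4$. For $P\in S$ we have $h^2(P,Q)\le2s$ and $P/Q\le16a/\epsilon^2$. The inequality $D(P\|Q)\le(2+\log\sup(P/Q))\,h^2(P,Q)$ ([21], Lemma 5) gives $C_1(S)\le c\lambda s$. Hence

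$$\frac{R}{C_{\alpha(S)}(S)}\le\frac{8(R+\ell)}s\le c\lambda F_{\mathcal P}(\epsilon,0)+\frac{8\ell}\omega .$$

Insert this bound on $F_{\mathcal P}(\epsilon,\ell)$ into (5), and choose $\ell$ so that $e^{-\ell}$ is the right side of (7). For a large enough constant in (7), the required sample size is at most $m$. If the right side of (7) exceeds one, there is nothing to prove. □

**Proof of Theorem 2.3:** An estimator with approximation factor $K/2$ has accuracy $K\eta/2$ on $\mathcal P^\eta$ for every $\eta\ge\epsilon$. So (8) follows from Proposition 4.1.

For (9), put $F=F^K_{\mathcal P}(\epsilon,\ell)$. If $F=0$, any fixed member of $\mathcal P$ serves as the estimate, so assume $1\le F<\infty$. Take the least admissible $b$, which satisfies $b\le c(1+H(\epsilon))^{1/J}$.

Fix $\eta\ge\epsilon$ and a tilted experiment on $\mathcal P^\eta$, and let $\rho_j=2(5K)^j\eta$. We carry out the construction so that

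$$\|P-Z_j\|_1\le\rho_j\quad\text{on }\{U_j\ne0\}.\tag{18}$$

This holds for $j=0$. Suppose it holds for $j$. On $\{U_j\ne0\}$, each $E[P\mid U_j,X^t]$ with $t\ge t_j$ is within $\rho_j$ of $Z_j$. It is therefore within $2\rho_j$ of $P$, and it belongs to $\mathcal P^{3\rho_j}$. Proposition 4.2 applies with $\mathcal C=\mathcal P^{3\rho_j}$ and $\gamma=3K\rho_j$. On $\{U_{j+1}\ne0\}$ it gives

$$\|P-Z_{j+1}\|_1\le2\rho_j+3K\rho_j\le\rho_{j+1},$$

which proves (18).

By (12), the value of $Z_J$ at $U_J=1$ is an estimator that satisfies the hypothesis of Proposition 4.3 with $\rho=\rho_J$. Put $A=54(5K)^J$, $k=1+\lceil\log_2(2/\epsilon)\rceil$, and $\eta_i=2^i\epsilon$ for $0\le i<k$. We obtain estimators $\hat P_i$ with accuracy $A\eta_i$ on $\mathcal P^{\eta_i}$ and failure probability $\delta/k$. They can all use the same sample, of size at most $cJ^2bF\log(2k)$.

Output $\hat P_i$ for the least $i$ such that $\|\hat P_i-\hat P_{i'}\|_1\le2A\eta_{i'}$ for all $i'>i$. Let $i^*$ be the least index with $\eta_{i^*}\ge d(P,\mathcal P)$. With probability at least $1-\delta$, all estimators with index at least $i^*$ achieve their accuracy. Then $i^*$ satisfies the selection condition, and the output has error at most

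$$3A\eta_{i^*}\le6A\max(d(P,\mathcal P),\epsilon).$$

This proves (9). Equation (10) follows from (8) and (9) by letting $J$ grow. □

**Proof of Theorem 2.4:** Parts (a) and (b) use nested polynomial secret sharing [22]. Let $q_1$ be the power of two in $[4T,8T)$, and let $q_{j+1}=q_j^{T+1}$. Fix bijections between the polynomials of degree at most $T$ over $\mathbb F_{q_j}$ and the elements of $\mathbb F_{q_{j+1}}$.

A member of the model is specified by such polynomials $f_1,\dots,f_J$, where the coefficient of $x^T$ in $f_{j+1}$ encodes $f_j$. It spreads mass $w_j$ uniformly over the graph of $f_j$ in $\mathbb F_{q_j}^2$, and these $J$ planes are taken to be disjoint. We will have $w_1\ge1/2$. For large $T$,

$$\log|\mathcal P|=(T+1)^J\log q_1\le T^{J+1}.$$

Choose a member uniformly. Given the preceding polynomials and the coefficient of $x^T$ in $f_j$, the values of $f_j$ at any $T$ distinct points are independent and uniform. So $T$ observations are independent of the coefficient of $x^T$ in $f_1$. Members with different $f_1$ are at distance at least $2w_1(1-T/q_1)\ge3/4$, so an estimate of accuracy $1/4$ would identify that coefficient. Hence $m_{\mathcal P}(1/4,\delta)>T$.

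Now let $S$ be $\epsilon$-separated. Suppose its elements are within $\eta\ge0$ of members with pairwise distinct $f_j$, where $j\le J-2$. Then $|S|\le q_{j+1}$, and the corresponding polynomials $f_{j+2}$ are distinct. Each of their graphs has at most $Tq_{j+1}\le q_{j+2}/2$ points on the other graphs. There are therefore disjoint sets $E_P$, $P\in S$, with

$$P(E_P)\ge\beta:=(w_{j+2}-\eta)/2.$$

Any $Q$ gives mass at most $1/|S|$ to one of these sets, so data processing yields $C_1(S)\ge\beta\log|S|-\log2$. Pinsker's inequality gives $C_1(S)\ge\epsilon^2/8$. If $\beta>0$, it follows that

$$\log|S|/C_1(S)\le c/(\beta\epsilon^2).\tag{19}$$

For (a), take $J=3$, $w_2=w_3=\epsilon/4$ and $w_1=1-\epsilon/2$. Members of an $\epsilon$-separated subset have distinct $f_1$, so (19) applies with $\eta=0$ and $\beta=\epsilon/8$.

For (b), take $w_j=2^{-j}$ for $j<J$ and $w_J=2^{1-J}$. Since $\kappa\epsilon=1/4$, we have $m^\kappa_{\mathcal P}(\epsilon,\delta)>T$. Let $S\subseteq\mathcal P^\eta$ be $34\eta$-separated, with $\eta\ge\epsilon$. Then $\eta<1/17$, so the integer $j$ with $8\eta\le2^{-j}<16\eta$ lies in $[1,J-3]$. Members with the same $f_j$ are within $32\eta$ of each other. Thus the elements of $S$ correspond to distinct $f_j$, and (19) applies with $\beta\ge\epsilon/2$.

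For (c), let block $j$, for $1\le j\le J$, consist of $4^j$ pairs of letters. The $i$th pair has probabilities $16^{-j}(1\pm z_{ji})$, where $|z_{ji}|\le1$. One further letter carries the remaining, fixed mass. This model is convex and has diameter at least one. Hence $\epsilon_m\ge1/m$ and $L(\epsilon_m)\le c\log m$.

Let $S$ be $\epsilon$-separated, and put $s=C_1(S)$. Its members satisfy $h(P,P')\le2\sqrt s$. By the Cauchy–Schwarz inequality, their restrictions to block $j$ have $L_1$ diameter at most $6\cdot2^{-j}\sqrt s$. Let $j_0\ge0$ be the least integer with $6\cdot2^{-j_0}\sqrt s\le\epsilon/2$. The blocks beyond $j_0$ contribute at most $\epsilon/2$ to any distance. Therefore $j_0\ge1$, and minimality gives $4^{j_0}\le cs/\epsilon^2$.

For each block $j\le j_0$, a volume bound splits the restrictions into at most $(c4^{j_0-j})^{4^j}$ cells of diameter at most $2^{j-j_0}\epsilon/4$. Two members of $S$ cannot share all their cells, so

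$$\log|S|\le\sum_{j\le j_0}4^j\log(c4^{j_0-j})\le cs/\epsilon^2.$$

Hence $\epsilon_m\le c/\sqrt m$.

On the other hand, put $z_{ji}=\pm4^j/(8\sqrt m)$ with independent uniform signs, as in Assouad's method. Changing one sign gives divergence at most $5/64$ between the $m$-fold products, so any rule misjudges each sign with probability at least $1/4$. The $L_1$ distance on this cube is a weighted Hamming distance of total weight $w=J/(2\sqrt m)$.

The vertex nearest to any estimate thus has expected error at least $w/4$. Its error is at most $w$, so it exceeds $w/8$ with probability at least $1/8$. In that event the estimate has error greater than $w/16$. Therefore $r_m\ge J/(32\sqrt m)$. □

## Appendix

## A Proofs of propositions

**Proof of Proposition 4.1:** By monotonicity in $\ell$, we may assume $\ell=\log(1/\delta)\ge\log100$. Take an estimator with accuracy $\epsilon/2$, failure probability $\delta$ and sample size $m$. Let $S\subseteq\mathcal P$ be $\epsilon$-separated, put $R=\log|S|$, and suppose that $mC_{\alpha(S)}(S)<R/15$. By (1), there are $Q$ and $V_P$, $P\in S$, with

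$$mD(V_P\|Q)<R/15,\qquad mD(V_P\|P)<\ell/15.\tag{A.1}$$

Choose $P$ uniformly from $S$ and draw the sample from $V_P^m$. Let $p$ be the probability that $\|\hat P-P\|_1>\epsilon/2$. Outside this event the estimate identifies $P$. Writing $H_b$ for binary entropy, Fano's inequality and (A.1) give $(1-p)R-H_b(p)<R/15$. Since $H_b(1/6)<0.451$ and $R\ge\log2$, this forces $p>1/6$.

For some $P$, the error event thus has probability greater than $1/6$ under $V_P^m$ and at most $e^{-\ell}$ under $P^m$. By data processing,

$$mD(V_P\|P)\ge\ell/6-0.451>\ell/15,$$

contradicting (A.1). □

**Proof of Proposition 4.2:** Put $P_t=E[P\mid U,X^t]$. Let $V_t$ and $Q_t$ be the conditional distributions of $X_{t+1}$ given $(U,X^t)$ and given $X^t$, respectively. The chain rule for mutual information gives

$$\sum_{t=s}^{s+n-1}E\,D(V_t\|Q_t)=I(U;X_{s+1}^{s+n}\mid X^s)\le b\log N.\tag{A.2}$$

For $t\ge s$, the message $U$ is a function of $(P,X^t)$. Hence $V_t=E[W_P(\cdot\mid X^t)\mid U,X^t]$, where $W_P(\cdot\mid X^t)$ is the conditional distribution of the next observation under $W_P$. Joint convexity and the chain rule for divergence give

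$$\sum_{t=s}^{s+n-1}E\,D(V_t\|P_t)\le\sum_{t=s}^{s+n-1}E\,D\big(W_P(\cdot\mid X^t)\,\|\,P\big)\le\ell.\tag{A.3}$$

Let $\alpha=\log N/(\log N+\ell)$. If $\ell>0$, take $V=V_t$ in (1), where $\alpha/(1-\alpha)=(\log N)/\ell$. If $\ell=0$, then $V_t=P_t$ and $\alpha=1$. In both cases, (A.2) and (A.3) give

$$\sum_{t=s}^{s+n-1}E\,D_\alpha(P_t\|Q_t)\le2b\log N.$$

Fix a time $t$ whose term is at most $2b(\log N)/n$. By Markov's inequality,

$$\Pr\big(D_\alpha(P_t\|Q_t)\ge(\log N)/F\big)\le2bF/n.\tag{A.4}$$

Given $X^t=x^t$, call a value $u\ne0$ *good* if it has positive conditional probability and

$$D_\alpha\big(P_t(u,x^t)\,\|\,Q_t(x^t)\big)<(\log N)/F.$$

Scan the good values in increasing order, and retain $P_t(u,x^t)$ whenever it is farther than $\gamma$ from all distributions retained so far. This procedure involves finitely many measurable comparisons and depends only on $x^t$.

Fewer than $N$ distributions are retained. Otherwise, $N$ of them would form a $\gamma$-separated set $S\subseteq\mathcal C$ with $\alpha(S)=\alpha$. The common center $Q_t(x^t)$ would give $C_\alpha(S)<(\log N)/F$, contradicting $F_{\mathcal C}(\gamma,\ell)\le F$.

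If $U$ is good, let $Z$ be the first retained distribution within $\gamma$ of $P_t$, and let $U'\in\{1,\dots,N-1\}$ be its position in the list. Otherwise let $U'=0$ and let $Z$ be a fixed distribution. The second assertion holds by construction, and the first follows from (A.4). □

**Proof of Proposition 4.3:** Let $\mathcal Z$ be the finite set of centers. If an estimate is within $\rho$ of $P\in\mathcal B$, the center nearest to it is within $3\rho$ of $P$.

The randomized rules $q=(q_z(x^n))_{z\in\mathcal Z}$ form a convex, weak-* compact subset of $L^\infty(\mu^n)^{\mathcal Z}$. For each pair $(P,W)$ with $P\in\mathcal B$ and $D(W\|P^n)\le\ell$, the loss

$$\int W\,e_P\,d\mu^n,\qquad\text{where }\ e_P(x^n)=\sum_{z:\|z-P\|_1>3\rho}q_z(x^n),$$

is affine and continuous in $q$.

A finite mixture of such pairs is a tilted experiment, because pairs with the same $P$ can be merged by convexity of divergence. Against each finite mixture, therefore, some rule has loss at most $1/200$. By the minimax theorem for affine functions on a compact convex set [23], one rule has loss at most $1/200$ against every pair.

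For this rule let $E_P=\{e_P\ge1/2\}$. Taking $W=P^n$ gives $P^n(E_P)\le1/100$. If $P^n(E_P)\ge e^{-\ell}$, then $W=P^n(\cdot\mid E_P)$ is admissible and has loss at least $1/2$, which is impossible. Thus $P^n(E_P)\le\delta$.

Output the first center whose ball of radius $6\rho$ has $q$-mass greater than $1/2$, or an arbitrary center if there is none. Outside $E_P$, the ball of radius $3\rho$ about $P$ has mass greater than $1/2$. A qualifying center then exists, and every qualifying center is within $9\rho$ of $P$.

Finally, apply the usual majority step. Repeat the estimator on $v=2+\lceil\log_5(4k)\rceil$ independent samples, and output an estimate that is within $18\rho$ of more than half of the estimates, if there is one. When more than half of the runs succeed, such an estimate exists and is within $27\rho$ of $P$. The remaining event has probability at most $2^v\delta^{v/2}\le4\delta\cdot5^{2-v}\le\delta/k$. □

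**Proof of Proposition 4.4:** Let $M>0$ and $k\ge1$ be arbitrary for the moment. Let $P_1,\dots,P_k,P_1',\dots,P_k'$ be independent copies of $P$. Let $G$ and $G'$ be the averages of the two groups, which belong to $\mathcal P$ by convexity. The set $A=\bigcup_i\{P_i>M\bar P\}$ satisfies $E\,G(A)\ge E\tau(P)$ and $E\,G'(A)=E\,\bar P(A)\le k/M$. Therefore

$$E\tau(P)\le\tfrac12E\|G-G'\|_1+k/M.\tag{A.5}$$

For (a), take $k=\lfloor2H(\epsilon)/\epsilon^2\rfloor+1$, so that $k/M=\epsilon$. For a fixed distribution $Z$, changing one $P_i$ changes $\|G-Z\|_1$ by at most $2/k$. By the bounded differences inequality,

$$\Pr\big(\|G-Z\|_1\le E\|G-Z\|_1-\epsilon\big)\le e^{-k\epsilon^2/2}<e^{-H(\epsilon)}.$$

Some outcome avoids these events for all centers $Z$ of a smallest $\epsilon$-cover. For that outcome, $G$ is within $\epsilon$ of one of the centers, and this center satisfies $E\|G-Z\|_1\le2\epsilon$. Thus $E\|G-G'\|_1\le4\epsilon$, and (A.5) proves (a).

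For (b), fix $\gamma>0$. By the majority step above, some estimator with a finite sample size $n$ has expected error at most $\gamma$ throughout $\mathcal P$. Generate its sample from $G$ by first drawing $n$ component indices. Form $G''$ from $G$ by replacing $P_i$ with $P_i'$ at every index that was not drawn.

The sample has the same joint law with $G''$ as with $G$, so $E\|G-G''\|_1\le2\gamma$. Also $\|G''-G'\|_1\le2n/k$. By (A.5),

$$E\tau(P)\le\gamma+n/k+k/M.$$

Hence $E\tau(P)\to0$ as $M\to\infty$, uniformly over the finitely supported laws of $P$.

Now let $P$ be uniform on a $2\epsilon$-separated set $S\subseteq\mathcal P$, and let $m=m_{\mathcal P}(\epsilon,1/100)$. We have $P/\bar P\le|S|$ and $P(\{P>2M\bar P\})\le2\tau(P)$. For $M\ge1$, Fano's inequality gives

$$0.99\log|S|-\log2\le m\,I(P;X_1)\le m\log(2M)+2m\,E\tau(P)\log|S|.$$

Choose $M$, independently of $S$, so that $2m\,E\tau(P)\le1/2$. This bounds $|S|$, and so $H(2\epsilon)<\infty$. □

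**Proof of Proposition 4.5:** Convexity and the Lipschitz bound follow from $f''\ge0$ and $|f'|\le\log(1+M/\Delta)$. For $u,v\ge0$, put $\tilde u=\min(u,M)$ and $\tilde v=\min(v,M)$. Then

$$f(u)-f(v)-f'(v)(u-v)=\int_v^u(u-y)f''(y)\,dy\ \ge\ \frac{(\tilde u-\tilde v)^2}{2(\Delta+|u-1|+|v-1|)}.$$

Indeed, for $y$ strictly between $\tilde v$ and $\tilde u$, we have $|u-y|\ge|\tilde u-y|$ and $f''(y)\ge1/(\Delta+|u-1|+|v-1|)$.

Set $u=P/\bar P$ and $v=P'/\bar P$. By the Cauchy–Schwarz inequality,

$$\Big(\int\bar P\,|\tilde u-\tilde v|\,d\mu\Big)^2\le2D_\Psi(P,P')\big(\Delta+\|P-\bar P\|_1+\|P'-\bar P\|_1\big)\le6\Delta\,D_\Psi(P,P').$$

The truncations remove masses $\tau(P)$ and $\tau(P')$, so the triangle inequality gives (11). □
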